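# Sharp Smoothness Thresholds for Efficient Estimation in Proportional Hazards Models With a Nonparametric Link

Claude

*Autonomous unpublished manuscript*

We determine how smooth the unknown link $\psi$ must be for the other parameters of the model $\lambda(t|z,x)=\exp\{\beta^\top z+\psi(x)\}\lambda_0(t)$ to be estimated efficiently. Here $x$ is $d$-dimensional, $\psi$ has Hölder smoothness $s$, and the conditional law of $z$ and the censoring time given $x$ has smoothness $\gamma\ge0$. The covariates are bounded, $z$ is nondegenerate given $x$, and the density of $x$ is bounded above and below but otherwise arbitrary. Follow-up reaches a fixed closing time with conditional probability bounded below. Put $a=s+\min(s,\gamma)$. If $a>d/2$, a modification of the global partial likelihood equations is uniformly root-$n$ consistent and semiparametrically efficient for $\beta$ and for the normalized cumulative baseline hazard at a fixed time. It needs no knowledge of $s$ or $\gamma$. If $a<d/2$ and the bounds defining the model are large enough, no estimator of either quantity has both properties. For $s\le1$, the minimax rate for the baseline hazard is $\max\{n^{-1/2},n^{-2a/(2a+d)}\}$, and so is that for $\beta$ when $\gamma\le s$.

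KEY WORDS: Baseline hazard; Cox model; Global partial likelihood; Minimax rate; Semiparametric efficiency.

## 1. INTRODUCTION

In the model of Cox (1972), the regression coefficient and the cumulative baseline hazard can both be estimated at the root-$n$ rate. When the effect of some covariates is left unspecified, that effect can be learned only at a slower rate, and its error may spread to the other parameters.

Let $T$ be a survival time, with covariates $Z\in\mathbb R^q$ and $X\in[0,1]^d$. We consider the model in which the conditional cumulative hazard of $T$ is
$$\Lambda(t|z,x)=\exp\{\beta_0^\top z+\psi(x)\}\Lambda_0(t),\tag{1}$$
with $\psi$ and $\Lambda_0$ unknown. The case $q=0$ is the nonparametric proportional hazards model.

For $q=0$ and $d=1$, Tibshirani and Hastie (1987) and Fan, Gijbels and King (1997) estimated $\psi$ by local partial likelihood. Chen, Guo, Sun and Wang (2010) introduced global partial likelihood and established efficiency of the resulting Breslow estimator. They assumed two derivatives for the link, the design density and the at-risk probability, and an undersmoothing bandwidth. Lin, He and Huang (2016) extended the method to additive links. For $q\ge1$, Sasieni (1992) calculated the information bound for $\beta_0$. Huang (1999) attained it with splines, and Zhong, Mueller and Wang (2022) with neural networks. These analyses rest on estimating $\psi$ faster than $n^{-1/4}$. For a general link of smoothness $s$, this requires $s>d/2$.

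We ask which smoothness is actually necessary, and find that it depends on the censoring. Suppose that the law of $Z$ and the censoring time given $X$ has smoothness $\gamma$, and let
$$a=s+\min(s,\gamma).$$
We assume bounded covariates, nondegeneracy of $Z$ given $X$, a design density bounded above and below, and a conditional probability bounded below of follow-up to the end of the study. Under these conditions, an estimator that is efficient and uniformly root-$n$ consistent exists if $a>d/2$. For large enough Hölder balls, none exists if $a<d/2$.

Thus the threshold is $s=d/2$ when the dependence of censoring on $X$ is unrestricted. It falls to $s=d/4$ when $\gamma\ge s$, as in a randomized trial with independent censoring. Near the latter threshold, the nonparametric rate for $\psi$ is only about $n^{-1/6}$. For $s\le1$ we also find the exact minimax rate for the baseline hazard below the threshold, and that for $\beta_0$ when $\gamma\le s$.

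Similar thresholds are known for uncensored regression. Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) obtained them for functionals such as an expected conditional covariance. Liu, Mukherjee, Newey and Robins (2017) removed smoothness assumptions on the design, and Newey and Robins (2018) studied cross-fitted series estimators. Shen, Gao, Witten and Han (2020) found the rate $n^{-4s/(4s+1)}$ for a residual variance when $d=1$ and $s<1/4$. The upper bounds in that literature exploit a bias that is a product of two errors, as in Donald and Newey (1994). In (1), the link enters the risk sets nonlinearly and is coupled with an infinite-dimensional baseline. Our main device is an estimating function for (1) whose bias is nevertheless exactly such a product, however few subjects each smoothing window contains.

Section 2 derives this function from global partial likelihood. Section 3 states the upper and lower bounds, and Section 4 lists what remains open. The proofs are in the Appendix.

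## 2. GLOBAL PARTIAL LIKELIHOOD AND INSERTED FAILURES

Let $C\le\tau$ be the censoring time, independent of $T$ given $(Z,X)$. We observe $n$ independent copies $(\tilde T_i,\delta_i,Z_i,X_i)$, where $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. Write $N_i(t)=\delta_iI(\tilde T_i\le t)$ and $Y_i(t)=I(\tilde T_i\ge t)$.

We assume that $\Lambda_0$ is continuous. A constant factor can be moved between $\Lambda_0$ and $e^\psi$, so we normalize by $\Lambda_0(\tau)=1$. Under any other convention, our target is $\Lambda_0(t)/\Lambda_0(\tau)$. Put $\theta=(\beta,\Lambda)$ and $\theta_0=(\beta_0,\Lambda_0)$.

Divide $[0,1]^d$ into cubic cells $Q$ of side $h$, and let $m=nh^d$. Write $i\in Q$ if $X_i\in Q$. Let $n_Q$ be the number of subjects in $Q$, and $D_Q$ the set of those who fail. If the link is fitted by a constant in each cell, the global partial likelihood and Breslow equations become
$$\sum_Q e^{\hat\psi_Q}\sum_{i\in Q}\int_0^\tau\{b(t,Z_i)-\bar b_Q\}Y_i(t)e^{\beta^\top Z_i}\,d\Lambda(t)=0.\tag{2}$$
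Here $b$ ranges over the coordinates of $z$ and the indicators of time intervals $[0,t]$. The quantity $\bar b_Q$ is the average of $b(\tilde T_j,Z_j)$ over $j\in D_Q$, and $e^{\hat\psi_Q}=|D_Q|/\sum_{i\in Q}e^{\beta^\top Z_i}\Lambda(\tilde T_i)$.

Each subject's outcome enters (2) in three places. One therefore expects a bias of order one from every cell, which is tolerable only if there are $o(n^{1/2})$ cells. A rough link requires many more.

We remove this bias by treating each subject at risk as though it failed at the current time. Fix a degree $\ell\ge0$, and let $p$ be the dimension of the space of polynomials of degree at most $\ell$ in $d$ variables. For $i\in Q$, let $H^i$ be the hat matrix for least squares regression on these polynomials at the points $\{X_j:j\in D_Q\cup\{i\}\}$. This matrix does not depend on the outcome of subject $i$. If $i$ is inserted as a failure at time $t$, its fitted value is
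$$\hat b_i(t)=H^i_{ii}\,b(t,Z_i)+\sum_{j\in D_Q\setminus\{i\}}H^i_{ij}\,b(\tilde T_j,Z_j).$$
Given positive weights $\omega_Q$, define
$$U(\theta;b)=\frac1\nu\sum_{Q:\,n_Q>p}\omega_Q\sum_{i\in Q}\int_0^\tau\{b(t,Z_i)-\hat b_i(t)\}Y_i(t)e^{\beta^\top Z_i}\,d\Lambda(t),\tag{3}$$
where $\nu=\sum_{Q:\,n_Q>p}n_Q$.

Let $H_Q$ be the hat matrix for $D_Q$, and put $g_b(x)=E\{b(\tilde T,Z)\mid X=x,\delta=1\}$. Lemma 1 shows that, at $\theta_0$, the inner sum in (3) has mean exactly
$$E\big\langle (I-H_Q)e^{-\psi},\,(I-H_Q)g_b\big\rangle,\tag{4}$$
where both functions are evaluated at the covariates of the failures in $Q$. The design density does not have to be estimated, and no term of order one remains.

Let $\|U(\theta)\|$ be the Euclidean norm of the vector $U(\theta;z)$ plus $\sup_t|U(\theta;I_{[0,t]})|$. The estimator is constructed as follows.

*Initialization.* Use coarse cubes of side $1/\lceil n^{1/(2d)}\rceil$, and arrange the subjects in each coarse cube into disjoint pairs in index order. Let $\tilde\beta$ maximize the partial likelihood stratified by pair. This step is omitted if $q=0$.

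*Estimation.* Let $\Theta_n$ consist of all $\theta$ such that $|\beta-\tilde\beta|\le1/\log n$ and $\Lambda$ is right-continuous, with $\Lambda(0)=0$, $\Lambda(\tau)=1$ and total variation at most $\log n$. Let $\hat\theta=(\hat\beta,\hat\Lambda)$ minimize $\|U(\theta)\|$ over $\Theta_n$, up to a tolerance $1/n$.

*Weights.* Unit weights suffice for rates of convergence. For efficiency, set aside $n_0=\lceil n/\log n\rceil$ subjects. Compute from them the estimator $(\check\beta,\check\Lambda)$ with unit weights and $1/h=\lceil n_0^{1/d}\rceil$. Put
$$\omega_Q=\sum\delta_i\Big/\sum e^{\check\beta^\top Z_i}\check\Lambda(\tilde T_i),\tag{5}$$
where the sums run over the reserved subjects in the coarse cube containing the center of $Q$. Then compute $\hat\theta$ from the remaining subjects.

**Remark 1.** For fixed $\beta$, the equations $U(\theta;I_{[0,t]})=0$ are linear in $\Lambda$. With $\omega_i$ denoting the weight of the cell of $i$, they read
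$$d\Lambda(t)=\frac{\sum_i\sum_{j\ne i}\omega_iH^i_{ij}\,e^{\beta^\top Z_i}\Lambda(\tilde T_i)\,dN_j(t)}{\sum_i\omega_i(1-H^i_{ii})\,e^{\beta^\top Z_i}Y_i(t)}.$$
This is a Breslow-type formula in the form of an eigenvector problem. The restriction to $\Theta_n$ makes the estimator well defined in every sample. We do not require $\hat\Lambda$ to be monotone.

**Remark 2.** For $\ell=0$, (3) is a weighted sum of comparisons between distinct subjects in a cell. In this respect it resembles the Mantel–Haenszel estimator, which Breslow (1981) studied for many sparse strata. The use of an inserted point to obtain an exact expectation is familiar from point process theory (Nguyen and Zessin, 1979).

## 3. ASYMPTOTIC THEORY

Let $\mathcal P=\mathcal P(s,\gamma,B)$ be the class of distributions satisfying (1) and conditions (C1)–(C5) of the Appendix, with a constant $B$. These conditions bound the covariates, the coefficient and the design density. They require $Z$ to be nondegenerate given $X$, and $P(C=\tau|Z,X)\ge1/B$. They impose smoothness $s>0$ on $\psi$ and $\gamma\ge0$ on the law of $(Z,C)$ given $X$. Nothing is assumed about the smoothness in time of the censoring distribution, or of $\Lambda_0$ beyond continuity.

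**Theorem 1.** *Suppose (C1)–(C5) hold and $s\le\ell+1$. Take unit weights, and let $m\le1$ and $nm^p\ge n^c$ for some $c>0$. Then, uniformly over $\mathcal P$,*
$$|\hat\beta-\beta_0|+\sup_t|\hat\Lambda(t)-\Lambda_0(t)|=O_p\{h^a+(nm^p)^{-1/2}\}.$$
*If $a\ge d/2$, the choice $1/h=\lceil n^{1/d}\rceil$ gives the rate $n^{-1/2}$. If $a<d/2$ and $s\le1$, the choice $\ell=0$ and $1/h=\lceil n^{2/(2a+d)}\rceil$ gives the rate $n^{-2a/(2a+d)}$.*

To discuss efficiency, consider functionals
$$L(\theta)=\xi^\top\beta+\int_0^\tau u\,d\Lambda,$$
with $u$ of bounded variation. These include the coordinates of $\beta$ and the values $\Lambda(t)$.

Let $\mathcal H$ be the Hilbert space of functions $r(t,z)=\alpha^\top z+r_0(t)$ with $\int r_0\,d\Lambda_0=0$, under the norm $\|r\|_{\mathcal H}^2=|\alpha|^2+\int r_0^2\,d\Lambda_0$. For such $r$, write $L(r)=\xi^\top\alpha+\int ur_0\,d\Lambda_0$. Define
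$$\mathcal I(r,b)=E\big[\delta\{r(\tilde T,Z)-g_r(X)\}\{b(\tilde T,Z)-g_b(X)\}\big].$$
This form is bounded and coercive on $\mathcal H$, so there is a unique $b^*\in\mathcal H$ with $\mathcal I(r,b^*)=L(r)$ for all $r\in\mathcal H$. Finally, let
$$M_i(t)=N_i(t)-\int_0^tY_i\,e^{\beta_0^\top Z_i+\psi(X_i)}\,d\Lambda_0.$$

**Theorem 2.** *Suppose (C1)–(C5) hold and $a>d/2$. Take $\ell=\lfloor d/2\rfloor$, $1/h=\lceil(n/\log^2n)^{1/d}\rceil$ and the weights (5). Then $L(\hat\theta)-L(\theta_0)=O_p(n^{-1/2})$ uniformly over $\mathcal P$. At each distribution in $\mathcal P$,*
$$L(\hat\theta)-L(\theta_0)=\frac1n\sum_{i=1}^n\int_0^\tau\{b^*(t,Z_i)-g_{b^*}(X_i)\}\,dM_i(t)+o_p(n^{-1/2}).\tag{6}$$
*The summand is the efficient influence function. Thus $L(\hat\theta)$ is semiparametrically efficient, with asymptotic variance $\mathcal I(b^*,b^*)$.*

**Remark 3.** The estimator in Theorem 2 does not depend on $s$, $\gamma$ or $B$, so no bandwidth has to be selected. For $d=1$ and $q=0$, it is efficient when $s>1/2$ under unrestricted covariate-dependent censoring, and when $s>1/4$ under censoring independent of $X$. For $s=\gamma=2$, the theorem covers $d\le7$, whereas the $n^{-1/4}$ requirement covers $d\le3$.

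The next theorem shows that the threshold cannot be lowered. An estimator is called efficient at a distribution if it has the expansion (6) there. Put
$$r_n=\max\{n^{-1/2},\,n^{-2a/(2a+d)}\}.$$

**Theorem 3.** *Let $s>0$, $\gamma\ge0$, $B\ge8+q$ and $t_0\in(0,\tau)$.*

*(i) There is $c>0$ such that, for all large $n$, every estimator $\Lambda^\dagger$ satisfies*
$$\sup_{P\in\mathcal P}P\{|\Lambda^\dagger(t_0)-\Lambda_0(t_0)|\ge cr_n\}\ge1/4.$$

*(ii) If $q\ge1$ and $\gamma\le s$, the same bound holds for each coordinate of $\beta_0$.*

*(iii) If $q\ge1$ and $s<d/4$, then for each coordinate of $\beta_0$ there is $P_0\in\mathcal P$ such that no estimator efficient at $P_0$ is root-$n$ consistent uniformly over $\mathcal P$.*

**Remark 4.** If $a<d/2$, then either $\gamma\le s$ or $s<d/4$. Parts (ii) and (iii) therefore give a converse to Theorem 2 for $\beta_0$ throughout this region. By Theorem 1 and part (i), uniform root-$n$ estimation of $\Lambda_0(t_0)$ is possible if and only if $a\ge d/2$. For $s\le1$, its minimax rate is exactly $r_n$. When $\gamma\le s$, both statements hold for $\beta_0$ as well.

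**Remark 5.** The lower bounds have a survival interpretation. Variation of size $\varepsilon$ in $\psi$, on a scale finer than the spacing of the subjects, acts as an unobserved frailty. High-risk subjects fail first, which distorts the apparent baseline by order $\varepsilon^2$. If the censoring distribution varies by $\eta$ on the same scale, selective withdrawal adds a distortion of order $\varepsilon\eta$. Only unusually close pairs of subjects can distinguish this from a true change of baseline.

## 4. CONCLUDING REMARKS

Under (C1)–(C5), the boundary for efficient estimation of the regression coefficient and the normalized baseline hazard is $s+\min(s,\gamma)=d/2$. Several questions are not settled here.

On the boundary we obtain the root-$n$ rate, but not efficiency. Below it, our rates match only for $s\le1$, and for $\beta_0$ only if also $\gamma\le s$. When $\gamma>s$ and $s<d/4$, Theorem 3 leaves room for an inefficient root-$n$ estimator of $\beta_0$.

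We have not treated linear functionals of $\psi$, or the gain available from an additive link. Our follow-up condition is conditional on the covariates, and is stronger than the marginal condition of Chen et al. (2010). The results are asymptotic, and no numerical study has been made.

## APPENDIX: PROOFS

### A.1. Regularity conditions and lemmas

For $s=k+\kappa$, with $k$ an integer and $0<\kappa\le1$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^d$. It bounds the derivatives up to order $k$ and the $\kappa$-Hölder constants of those of order $k$. Let $\|\cdot\|_0$ be the supremum norm.

(C1) $X$ has a density with values in $[1/B,B]$.

(C2) $|Z|\le B$, $|\beta_0|\le B$, and the eigenvalues of $\operatorname{var}(Z|X=x)$ are at least $1/B$.

(C3) $\Lambda_0$ is continuous, $\Lambda_0(0)=0$, $\Lambda_0(\tau)=1$, and $P(C=\tau|Z,X)\ge1/B$.

(C4) $\|\psi\|_s\le B$.

(C5) For each $t$ and each measurable $u$ with $|u|\le1$, the function $x\mapsto E\{u(Z)I(C\ge t)|X=x\}$ has $\|\cdot\|_\gamma$-norm at most $B$.

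Condition (C5) is void for $\gamma=0$. It holds for every $\gamma$ if $(Z,C)$ is independent of $X$.

Below, $c$ and $K$ are positive constants that may change from line to line and are uniform over $\mathcal P$. The sample size is taken large enough.

The conditions imply $P(\delta=1|Z,X)\ge c$. They also imply that, given $X=x$ and $\delta=1$, the pair $(\tilde T,Z)$ has a density between $c$ and $K$ with respect to $\Lambda_0\otimes P(Z\in\cdot|X=x)$. Hence, for $r\in\mathcal H$,
$$c\|r\|_{\mathcal H}^2\le\operatorname{var}\{r(\tilde T,Z)|X=x,\delta=1\}\le E\{r^2(\tilde T,Z)|X=x,\delta=1\}\le K\|r\|_{\mathcal H}^2.\tag{A.1}$$

In Lemmas 1–3, $s\le\ell+1$, $h\to0$ and $\nu>0$. The weights lie in $[c,K]$ and are independent of the subjects used in (3). Let $E_*$ denote expectation given the weights and the cell memberships. Under $E_*$ the cells are independent. Sums over $Q$ are restricted to $n_Q>p$.

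Write $U(A;b)$ for (3) with $e^{\beta^\top Z_i}d\Lambda(t)$ replaced by $A(dt,Z_i)$, where $A(0,z)=0$. Put $A_\theta(t,z)=e^{\beta^\top z}\Lambda(t)$ and $A_0=A_{\theta_0}$. Note that $U(A;1)=0$.

Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation, and define
$$\mathcal B=\{b(t,z)=\zeta^\top z+b_0(t):|\zeta|+\|b_0\|_{BV}\le1\}.$$
The functionals of $b$ that occur below have the form
$$y(b)=\zeta^\top y_1+\int b_0\,dy_0,\tag{A.2}$$
where $y_0$ is a signed measure of total mass zero. By integration by parts, the norm $\|y\|=|y_1|+\sup_t|y_0(0,t]|$ of Section 2 is equivalent to $\sup_{\mathcal B}|y(b)|$. For the same reason, $|\int_0^tb\,dA|\le K\sup|A|$ for $b\in\mathcal B$.

**Lemma 1.** *(i) If $dA=r\,dA_0$, with $r$ and $b$ square integrable, then*
$$E_*U(A;b)=\nu^{-1}\sum_Q\omega_QE_*\langle e^{-\psi}r,(I-H_Q)b\rangle,$$
*where the functions are evaluated at the failures in $Q$.*

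*(ii) $|E_*U(\theta_0;b)|\le Kh^a\sup|b|$.*

*(iii) $E_*\sum_{i\in Q}\sum_j|H^i_{ij}|\le Kn_Q$. Consequently, $\|E_*U(A;\cdot)\|\le K\sup|A|$.*

*Proof.* (i) Condition on $(Z_i,X_i)$ and on all other subjects. Then
$$k(t)=e^{-\psi(X_i)}r(t,Z_i)\{b(t,Z_i)-\hat b_i(t)\}$$
is a fixed function, so $\int k\,dM_i$ has mean zero. The $i$th term of $U$ therefore has the same mean as $\delta_ik(\tilde T_i)$. When $\delta_i=1$, we have $H^i=H_Q$, and $b(\tilde T_i,Z_i)-\hat b_i(\tilde T_i)$ is the $i$th entry of $(I-H_Q)b$. Summing over $i$ proves (i).

(ii) Take $r=1$ and condition on all $(X_j,\delta_j)$. This replaces $b$ by $g_b$, which gives (4) because $I-H_Q$ is an orthogonal projection. We have $g_b=G_b/G_1$, where
$$G_b(x)=\sum_{k\ge0}\frac{(-1)^ke^{k\psi(x)}}{k!}\int_0^\tau E\{b(t,Z)e^{\beta_0^\top Z}A_0^k(t,Z)I(C\ge t)\mid X=x\}\,d\Lambda_0(t).$$
Hölder norms are submultiplicative up to a constant. By (C4) and (C5), the $k$th term has $\|\cdot\|_{\min(s,\gamma)}$-norm at most $K^{k+1}\sup|b|/k!$. Since $G_1\ge c$, it follows that $\|g_b\|_{\min(s,\gamma)}\le K\sup|b|$. Also $\|e^{-\psi}\|_s\le K$.

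Taylor approximation on $Q$ now bounds the lengths of the two vectors in (4) by $Kn_Q^{1/2}h^s$ and $Kn_Q^{1/2}h^{\min(s,\gamma)}\sup|b|$.

(iii) Since $\sum_j(H^i_{ij})^2=H^i_{ii}$, we have $\sum_j|H^i_{ij}|\le(n_QH^i_{ii})^{1/2}$. As $H^i$ does not involve $\delta_i$,
$$E_*\sum_iH^i_{ii}\le KE_*\sum_i\delta_iH^i_{ii}=KE_*\operatorname{tr}H_Q\le Kp.$$
The Cauchy–Schwarz inequality gives the first claim, and the second follows from (3). ∎

Let $e=(\alpha,F)$, where $F$ is right-continuous and of bounded variation, with $F(0)=F(\tau)=0$. Put $\|e\|=|\alpha|+\sup|F|$. The derivative of $E_*U$ at $\theta_0$ in the direction $e$ is
$$J(e;b)=E_*U\big(e^{\beta_0^\top z}\{\alpha^\top z\,\Lambda_0(t)+F(t)\};\,b\big).$$
We identify $r\in\mathcal H$ with $(\alpha,\int_0^\cdot r_0\,d\Lambda_0)$.

**Lemma 2.** *(i) $J$ is bounded on $\mathcal H\times\mathcal H$, and $J(r;r)\ge c\|r\|^2_{\mathcal H}$.*

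*(ii) If $|\xi|+\|u\|_{BV}\le1$, there is $b_L\in\mathcal H\cap K\mathcal B$ with $J(e;b_L)=L(e)$ for every $e$. In particular, $\|e\|\le K\|J(e;\cdot)\|$.*

*(iii) For each $y$ of the form (A.2), there is $e=(\alpha,F)$ with $J(e;\cdot)=y$ and $|\alpha|+\|F\|_{BV}\le K(|y_1|+|y_0|)$. Here $|y_0|$ is the total variation.*

*Proof.* (i) Boundedness follows from Lemma 1(i) and (A.1). Replacing $e^{-\psi}$ by its value at the center of each cell changes $J(r;r)$ by at most $Kh^{\min(s,1)}\|r\|_{\mathcal H}^2$. Conditioning on all $(X_j,\delta_j)$ and using (A.1),
$$E_*|(I-H_Q)r|^2\ge c\|r\|_{\mathcal H}^2E_*\operatorname{tr}(I-H_Q).$$
Moreover, for $n_Q>p$,
$$E_*\operatorname{tr}(I-H_Q)\ge E_*(|D_Q|-p)_+\ge cn_Q,\tag{A.3}$$
because each subject fails with probability at least $c$. This proves (i).

(ii) For $b=\zeta^\top z+b_0$, we have $J((0,F);b)=\int(Sb_0+\kappa_b)\,dF$, where
$$S(t)=\nu^{-1}E_*\sum_i\omega_i(1-H^i_{ii})e^{\beta_0^\top Z_i}Y_i(t),$$
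$$\kappa_b(t)=\nu^{-1}E_*\sum_i\omega_ie^{\beta_0^\top Z_i}Y_i(t)\Big\{(1-H^i_{ii})\zeta^\top Z_i-\sum_{j\in D_Q\setminus\{i\}}H^i_{ij}b(\tilde T_j,Z_j)\Big\}.$$
The function $S$ is nonincreasing, and $c\le S\le K$ by (C3) and (A.3). The function $\kappa_b$ is a mixture of the monotone functions $Y_i$. Since $H^i$ depends only on the $(X_j,\delta_j)$, Lemma 1(iii) and (A.1) give $\|\kappa_b\|_{BV}\le K\|b\|_{\mathcal H}$.

By (i) and the Lax–Milgram theorem, there is $b\in\mathcal H$ with $\|b\|_{\mathcal H}\le K$ and $J(r;b)=L(r)$ for all $r\in\mathcal H$. Taking $\alpha=0$ shows that $Sb_0+\kappa_b-u$ equals a bounded constant $c_0$, $\Lambda_0$-almost everywhere. Redefine $b_0=(u+c_0-\kappa_b)/S$ on all of $[0,\tau]$. This changes neither $\kappa_b$ nor $J((\alpha,0);b)$.

Now $b\in K\mathcal B$, and $J((0,F);b)=\int u\,dF$ whenever $F(\tau)=0$. This proves the first claim. The second follows by taking $L$ to be a coordinate of $\alpha$ or a value of $F$.

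(iii) Put $c_1=\int dy_0/S$ and $dF_1=dy_0/S-c_1\,d\Lambda_0$. Then
$$y(b)-J((0,F_1);b)=\zeta^\top y_1+c_1\int Sb_0\,d\Lambda_0-\int\kappa_b\,dF_1.$$
This functional vanishes on constants, and its norm on $\mathcal H$ is at most $K(|y_1|+|y_0|)$. By the Lax–Milgram theorem, it equals $J(r;\cdot)$ for some $r\in\mathcal H$ satisfying the same bound. Take $e=(0,F_1)+r$. ∎

**Lemma 3.** *Let $W=U-E_*U$ and $V^2=\sum_Qn_Q^4$. Then $E_*\|W(\theta_0)\|\le KV/\nu$. For $R\ge1$ and $0<w\le3R$,*
$$E_*\sup\|W(\theta)-W(\theta_0)\|\le K(Rw)^{1/2}V/\nu,$$
*where the supremum is over $\theta$ with $|\beta-\beta_0|\le1$, $\|\theta-\theta_0\|\le w$, and $\Lambda$ of total variation at most $R$.*

*Proof.* Put $A=A_\theta-A_0$ and $\varphi(t,z)=\int_0^tb\,dA$ for $b\in\mathcal B$. The contribution of $Q$ to $\nu U(A;b)$ is
$$\omega_Q\sum_{i\in Q}\Big\{(1-H^i_{ii})\varphi(\tilde T_i,Z_i)-A(\tilde T_i,Z_i)\sum_{j\in D_Q\setminus\{i\}}H^i_{ij}b(\tilde T_j,Z_j)\Big\}.$$
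Since $|H^i_{ij}|\le1$, the vector of these contributions has length at most $KVw$.

Let $\pi$ be the probability measure giving mass $n_Q^3/V^2$ to $(\tilde T_i,Z_i)$ for each $i\in Q$. By the Cauchy–Schwarz inequality, the distance between two such vectors is at most
$$KV\{\|\varphi-\varphi'\|_{L^2(\pi)}+\|A-A'\|_{L^2(\pi)}+R\|b-b'\|_{L^2(\pi)}\}.$$

Each of $\varphi$, $A$ and $Rb$ is a sum of a bounded number of products. In each product, one factor is a function of $t$ with $BV$-norm at most $KR$. The other is a bounded function of $z$, Lipschitz in a finite-dimensional parameter.

Monotone functions with values in $[0,1]$ have $L^2$ entropy at most $K/\epsilon$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). The vectors therefore have entropy at most $KR/\epsilon$ at radius $V\epsilon$.

Symmetrization over cells and Dudley's entropy bound (ibid., Lemma 2.3.6 and Corollary 2.2.8) give the bound $K\nu^{-1}V\int_0^{Kw}(R/\epsilon)^{1/2}d\epsilon$, as required. The same argument with $A=A_0$ proves the first claim. ∎

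The last lemma serves the lower bounds. Let $\chi$ be infinitely differentiable, equal to one on $[0,1]^d$, and supported in $(-1,2)^d$. With independent uniform variables $\xi_k$ on $[0,1]$, define
$$\sigma(x)=\cos\Big\{2\pi\sum_{k\in\mathbb Z^d}\xi_k\,\chi(x/h-k)\Big\}.$$
At each $x$, at least one coefficient $\chi(x/h-k)$ equals one, so the sum is uniform modulo one. Hence the law of $\sigma(x)$ does not depend on $x$. It is symmetric, with variance $1/2$.

The field is independent on sets more than $3h$ apart in the maximum norm. Every realization satisfies $\|\sigma\|_s\le Kh^{-s}$, and likewise with $\gamma$ in place of $s$.

**Lemma 4.** *Let $X$ be uniform. For $k=0,1$, let $o=(\tilde T,\delta,Z)$ have conditional density $p_k(o|\sigma(X))\in[c,K]$ with respect to a fixed finite measure. Let $0\le\varepsilon,\eta\le1$ and $\Delta=\varepsilon(\varepsilon+\eta)$. Suppose that*
$$Ep_0(o|\sigma(x))=Ep_1(o|\sigma(x)),\qquad p_1-p_0=\varepsilon\sigma\,\dot p(o)+O(\Delta),\qquad p_0=p^*(o)+O(\eta),$$
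*where $\dot p$ and $p^*$ are bounded and do not depend on $\sigma$. If $m=nh^d\to0$, the two laws of the sample, averaged over the field, have squared Hellinger distance at most $Knm\Delta^2$.*

*Proof.* We decompose the design into clusters, as did Shen et al. (2020). Condition on the $X_i$, and join two subjects when their distance is at most $3h$. Under both mixtures, the connected components are independent. Singletons have the same law under the two mixtures.

For a component of size $j\ge2$, a telescoping expansion gives
$$\prod_ip_1(o_i|\sigma(X_i))-\prod_ip_0(o_i|\sigma(X_i))=\varepsilon\sum_i\sigma(X_i)\dot p(o_i)\prod_{l\ne i}p^*(o_l)+O(K^j\Delta).$$
The first term on the right has mean zero over the field. The densities are at least $c^j$, so this component contributes at most $K^j\Delta^2$ to the squared distance.

Counting spanning trees, the expected number of components of size $j$ is at most
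$$\binom nj j^{j-2}(6h)^{d(j-1)}\le Kn(Km)^{j-1}.$$
Squared Hellinger distance is subadditive over products. Summing over $j\ge2$ completes the proof. ∎

### A.2. Proof of Theorem 1

We treat both the setting of the theorem and the case $m\asymp\log^2n$, with weights as in Lemmas 1–3. Put
$$\rho_n=h^a+(1+m)^{3/2}\{n\min(1,m)^p\}^{-1/2}.$$
In both cases $\rho_n\le n^{-c}$. We prove that, uniformly over $\mathcal P$,
$$\|\hat\theta-\theta_0\|=O_p(\rho_n),\qquad\|J(\hat\theta-\theta_0;\cdot)+U(\theta_0;\cdot)\|=O_p(\rho_n^{5/4}).\tag{A.4}$$

*Step 1. The initial estimator.* Given the $X_i$, there are at least $n/3$ independent pairs. The score of a pair $(i,j)$ at $\beta_0$ is bounded, and its compensator is
$$(Z_i-Z_j)\{e^{\psi(X_i)}-e^{\psi(X_j)}\}\frac{e^{\beta_0^\top(Z_i+Z_j)}}{e^{\beta_0^\top Z_i}+e^{\beta_0^\top Z_j}}\int Y_iY_j\,d\Lambda_0.$$
This is $O(n^{-\min(s,1)/(2d)})$, so the average score is $O_p(n^{-c})$.

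On $|\beta-\beta_0|\le1$, the negative Hessian of a pair is at least $c(Z_i-Z_j)(Z_i-Z_j)^\top$ whenever its first exit is a failure. By (C2) and (C3), the average of these lower bounds exceeds $cI$ with probability tending to one. Concavity gives $\tilde\beta-\beta_0=O_p(n^{-c})$.

*Step 2. The cell counts.* If $m\le1$, then $P(n_Q>p)\ge cm^{p+1}$ and $E\{n_Q^4I(n_Q>p)\}\le Km^{p+1}$. The indicators $I(n_Q>p)$ are negatively correlated, and there are $n/m$ cells. Hence $\nu\ge cnm^p$ with probability tending to one, and $V^2=O_p(nm^p)$.

If $m\asymp\log^2n$, the Chernoff bound gives
$$\max_Q\Big|\frac{n_Q}{nP(X\in Q)}-1\Big|=o_p(1),\tag{A.5}$$
with the maximum over all cells. Thus $\nu=n$ with probability tending to one, and $V^2=O_p(nm^3)$.

In both cases $V/\nu=O_p(\rho_n)$. Lemmas 1(ii) and 3 now give $\|U(\theta_0)\|=O_p(\rho_n)$.

*Step 3. Linearization.* Let $R=\log n$. Taylor expansion of $e^{\beta^\top z}$, together with Lemmas 1(iii) and 3, gives
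$$\|U(\theta)-U(\theta_0)-J(\theta-\theta_0;\cdot)\|\le K|\beta-\beta_0|\,\|\theta-\theta_0\|+O_p\{\rho_n(Rw)^{1/2}\},\tag{A.6}$$
uniformly over the set in Lemma 3.

By Lemma 2(iii), there is $e^*$ with $J(e^*;\cdot)=-U(\theta_0;\cdot)$. Its total variation is $O_p(1)$ by Lemma 1(iii), and $\|e^*\|=O_p(\rho_n)$ by Lemma 2(ii). In view of Step 1, $\theta_0+e^*\in\Theta_n$ with probability tending to one.

Applying (A.6) with $w=\rho_nR^2$ gives $\|U(\theta_0+e^*)\|=O_p(\rho_n^{5/4})$. By the definition of $\hat\theta$, the same bound holds for $\|U(\hat\theta)\|$.

Now apply (A.6) to $\hat\theta$ with $w=3R$. Since $\hat\beta-\beta_0=o_p(1)$, Lemma 2(ii) yields $\|\hat\theta-\theta_0\|=O_p(\rho_nR)$. A second application, with $w=\rho_nR^2$, proves the second statement in (A.4). The first follows from Lemma 2(ii). The two special rates in the theorem follow by substitution. ∎

### A.3. Proof of Theorem 2

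If $s>\ell+1$, replace $s$ by $\ell+1>d/2$, enlarging $B$ if necessary. We still have $a>d/2$, so both $h^a$ and $\rho_n^{5/4}$ are $o(n^{-1/2})$. The reserved subjects form a vanishing fraction of the sample, and we write $n$ also for the number remaining.

*Step 1. The weights.* By Theorem 1, $(\check\beta,\check\Lambda)$ is uniformly consistent. With probability tending to one, each coarse cube contains at least $cn^{1/2}/\log n$ reserved subjects. The variables $\delta_i-e^{\psi(X_i)}A_0(\tilde T_i,Z_i)$ are bounded and centered given $X_i$, and $E\{A_0(\tilde T,Z)|X\}\ge c$. Hoeffding's inequality and (C4) therefore give
$$\max_Q\sup_{x\in Q}|\omega_Qe^{-\psi(x)}-1|=o_p(1),\tag{A.7}$$
uniformly over $\mathcal P$.

We condition on weights and cell memberships for which the errors in (A.5) and (A.7) are bounded by a deterministic sequence tending to zero. Let $b_n=b_L$ be given by Lemma 2(ii), after rescaling $L$ if necessary. These functions are uniformly bounded and are fixed under $E_*$. By (A.4),
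$$L(\hat\theta)-L(\theta_0)=-U(\theta_0;b_n)+o_p(n^{-1/2}).\tag{A.8}$$

*Step 2. Convergence of $b_n$.* Put $v_Q(b)=\operatorname{var}\{g_b(X)|X\in Q\}$. For fixed $b$, approximation in $L^2$ by step functions gives $\sum_QP(X\in Q)v_Q(b)\to0$. For bounded $b$, write
$$H_Qb-g_b=H_Q(b-g_b)-(I-H_Q)g_b.$$
The two terms have expected squared lengths at most $Kp\sup|b|^2$ and $n_Qv_Q(b)$.

There are $o(n)$ cells, so Lemma 1(i), (A.5) and (A.7) imply
$$\sup_{\|r\|_{\mathcal H}\le1}|J(r;b)-\mathcal I(r,b)|\to0.$$
Both forms are uniformly bounded, so this extends by density to every $b\in\mathcal H$. With $r=b_n-b^*$, Lemma 2 gives
$$c\|r\|_{\mathcal H}^2\le J(r;b_n)-J(r;b^*)=\mathcal I(r,b^*)-J(r;b^*)=o(\|r\|_{\mathcal H}).$$
Hence $b_n\to b^*$ in $\mathcal H$, and consequently $\sum_QP(X\in Q)v_Q(b_n)\to0$.

*Step 3. Expansion in one cell.* Write $b=b_n$ and $v_Q=v_Q(b_n)$. Let $c_Q=E\{g_b(X)|X\in Q\}$, and let $x_Q$ be the center of $Q$. Subtracting $c_Q$ from $b$ does not change the contribution of $Q$ to (3).

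Let $\pi_i$ be the vector of monomials of degree at most $\ell$ in $(X_i-x_Q)/h$, with first entry one. Put $\Gamma=\sum_{i\in Q}\delta_i\pi_i\pi_i^\top$. By (C1), the eigenvalues of $E_*\Gamma$ are at least $cn_Q$. By Hoeffding's inequality, so are those of $\Gamma$, outside an event of probability $Ke^{-cn_Q}$.

Outside that event, $H^i_{ii}=O(n_Q^{-1})$ and
$$H^i_{ij}=\pi_i^\top\{\Gamma+(1-\delta_i)\pi_i\pi_i^\top\}^{-1}\pi_j=\pi_i^\top\Gamma^{-1}\pi_j+O(n_Q^{-2}).$$
The inner sum in (3), at $\theta_0$, is then
$$\sum_{i\in Q}\int(b-c_Q)Y_i\,dA_0-\mathbf u^\top\Gamma^{-1}\mathbf y+O(1),$$
where
$$\mathbf u=\sum_{i\in Q}A_0(\tilde T_i,Z_i)\pi_i,\qquad\mathbf y=\sum_{i\in Q}\delta_i\{b(\tilde T_i,Z_i)-c_Q\}\pi_i.$$

Set $\mathbf u^\circ=\mathbf u-e^{-\psi(x_Q)}\sum_i\delta_i\pi_i$. Since $\sum_i\delta_i\pi_i$ is the first column of $\Gamma$,
$$\mathbf u^\top\Gamma^{-1}\mathbf y=e^{-\psi(x_Q)}\sum_{i\in Q}\int(b-c_Q)\,dN_i+\mathbf u^{\circ\top}\Gamma^{-1}\mathbf y.$$
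Both $\mathbf u^\circ$ and $\mathbf y$ are sums of bounded independent vectors. Their means are $O(n_Qh^{\min(s,1)})=o(1)$ and $O(n_Qv_Q^{1/2})$, respectively. Their $L^4$ norms are therefore $O(n_Q^{1/2})$ and $O(n_Q^{1/2}+n_Qv_Q^{1/2})$.

On the exceptional event, the inner sum in (3) is $O(n_Q^2)$. Altogether, that sum equals
$$\sum_{i\in Q}\int(b-c_Q)\{Y_i\,dA_0-e^{-\psi(x_Q)}dN_i\}+R_Q,\qquad E_*R_Q^2\le K(1+n_Qv_Q).\tag{A.9}$$

*Step 4. Summation over cells.* Multiply (A.9) by $\omega_Q$ and use (A.7). The variable
$$nU(\theta_0;b_n)+\sum_i\int\{b_n-g_{b_n}(X_i)\}\,dM_i$$
is a sum of independent cell contributions, with total variance at most $K\sum_Q(1+n_Qv_Q)+o(n)$. Its mean is $O(nh^a)=o(n^{1/2})$ by Lemma 1(ii).

Since $v_Q\le K$, the variance is $O(n)$ uniformly over $\mathcal P$. With (A.8), this proves uniform root-$n$ consistency. At a fixed distribution the variance is $o(n)$, by Step 2. Replacing $b_n$ by $b^*$ in the martingale sum costs $o_p(n^{1/2})$, and (6) follows.

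*Step 5. Efficiency.* The scores for $(\beta,\Lambda,\psi)$ have the form $\int\{r+v(X)\}\,dM$, with $r\in\mathcal H$ and $v$ smooth. The covariance of such a score with the summand in (6) is $\mathcal I(r,b^*)=L(r)$, which is the derivative of the target along the corresponding path. The summand is orthogonal to the scores for the law of $(X,Z,C)$.

Since smooth functions are dense in $L^2$, the summand also lies in the closed span of the scores. It is therefore the efficient influence function (Bickel, Klaassen, Ritov and Wellner, 1993, Chapter 3). ∎

### A.4. Proof of Theorem 3

By a change of time, take $\tau=1$ and $t_0=1/2$. Let $X$ be uniform, and let the coordinates of $Z$ be independent symmetric signs, independent of $X$. It suffices to consider the first coordinate of $\beta_0$.

If $a\ge d/2$, parts (i) and (ii) follow by comparing two distributions with constant link. For (i), use the hazards $1$ and $1+cn^{-1/2}t$. For (ii), use the coefficients $0$ and $cn^{-1/2}$. Assume from now on that $a<d/2$. As in Robins et al. (2009), we compare two mixtures.

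*Step 1. Two mixtures with the same one-subject law.* Let $\varepsilon=c_0h^s$, with $c_0$ small. Let $\eta=c_0h^\gamma$ if $\gamma\le s$, and $\eta=0$ otherwise. Then $\Delta=\varepsilon(\varepsilon+\eta)\asymp c_0^2h^a$. Below we choose functions $\eta_z(t)$ with $|\eta_z|+|\eta_z'|\le K\eta$.

Under hypothesis 1, take $\beta_0=0$, $\Lambda_0(t)=t$, $e^{\psi(x)}=1+\varepsilon\sigma(x)$, and
$$P(C\ge t|z,x)=G(t|z,x)=\tfrac12e^{-t}\{1+\eta_z(t)\sigma(x)\},\qquad0<t\le1.$$
Thus $C$ has atoms at $0$ and $1$.

Let $\mu(t)$ and $v(t)$ be the mean and variance of $\sigma(x)$ after tilting its law by $e^{-\varepsilon\sigma t}$. By symmetry,
$$\mu(t)=-\varepsilon t/2+O(\varepsilon^3),\qquad v(t)=1/2+O(\varepsilon^2),\qquad|\mu'|+|v'|\le K\varepsilon.$$
Put $\Phi(t)=Ee^{-(1+\varepsilon\sigma)t}=\exp\{-\int_0^t(1+\varepsilon\mu)\}$.

After averaging over the field, a subject with $Z=z$ has at-risk probability $\frac12e^{-t}\Phi(t)\{1+\eta_z(t)\mu(t)\}$. Its cause-specific failure hazard is
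$$\lambda_z(t)=1+\varepsilon\mu(t)+\frac{\varepsilon\eta_z(t)v(t)}{1+\eta_z(t)\mu(t)}.\tag{A.10}$$

Under hypothesis 0, let the failure hazard be $\lambda_z(t)$ for every $x$. Let the censoring survival function be $k_z(t)G(t|z,x)$, where
$$k_z(t)=\Phi(t)\{1+\eta_z(t)\mu(t)\}\exp\int_0^t\lambda_z.$$
We have $k_z(0)=1$, $|k_z-1|+|k_z'|\le K\varepsilon\eta$, and $\lambda_z=1+O(\Delta)$.

For small $c_0$, both $G$ and $k_zG$ are decreasing, lie in $[1/8,1]$, and satisfy (C5). Condition (C4) also holds. After averaging over the field, the two hypotheses give the same at-risk probability and the same cause-specific failure hazard. They therefore give the same law to a single observation, at every $x$.

Use Lebesgue measure for failures and for censorings in $(0,1)$, unit masses for censorings at $0$ and $1$, and counting measure for $z$. The conditional densities then lie in $[c,K]$. Let $\bar p$ be the density for unit failure hazard and censoring function $G$, and $p^*$ the corresponding density with $\eta_z=0$. Then
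$$p_0=\bar p+O(\Delta),\qquad p_1=\bar p+\varepsilon\sigma\dot p+O(\Delta),\qquad\bar p=p^*+O(\eta),$$
where $\dot p$ is the derivative of $p^*$ with respect to the constant failure hazard. Hence Lemma 4 applies.

Take $h=n^{-2/(2a+d)}$. Then $m\to0$ and $nm\Delta^2\le Kc_0^4$. For small $c_0$, the total variation distance between the two mixtures is at most $1/2$. It remains to choose $\eta_z$ so that hypothesis 0 satisfies (1) and the targets differ by at least $c\Delta$. Any estimator then errs by at least $c\Delta/2\asymp r_n$ with probability at least $1/4$, under some member of one mixture.

*Step 2. Proof of (i).* Take $\eta_z(t)=-\eta t$. Then (A.10) does not depend on $z$, and equals $1-\Delta t/2+O(\Delta^2)$. Hypothesis 0 satisfies (1) with $\beta_0=0$, a constant link, and
$$\Lambda_0(1/2)=\frac{1/2-\Delta/16}{1-\Delta/4}+O(\Delta^2)=\frac12+\frac\Delta{16}+O(\Delta^2).$$
Under hypothesis 1, $\Lambda_0(1/2)=1/2$.

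*Step 3. Proof of (ii).* Here $\eta\ge\varepsilon$. For $z_1=-1$, take $\eta_z=0$. For $z_1=1$, define $\eta_z$ by
$$\frac{\eta_z}{1+\eta_z\mu}=\frac{\eta(1+\varepsilon\mu)}{v}.$$
This function satisfies $|\eta_z|+|\eta_z'|\le K\eta$. By (A.10), the two hazards are $1+\varepsilon\mu$ and $(1+\varepsilon\eta)(1+\varepsilon\mu)$, which are proportional. Hypothesis 0 therefore satisfies (1), with first coefficient $\frac12\log(1+\varepsilon\eta)\ge c\Delta$. Under hypothesis 1, this coefficient is zero.

*Step 4. Proof of (iii).* Let $P_0$ have $\beta_0=(1,0,\dots,0)^\top$, $\psi=0$, $\Lambda_0(t)=t$ and $C=1$. Put $\bar z(t)=E(Z_1|\tilde T=t,\delta=1)$. The efficient influence function $\phi$ for the first coefficient is a positive multiple of $\int\{Z_1-\bar z(t)\}\,dM(t)$.

Fix $D>0$. Put $\varepsilon^2=Dn^{-1/2}$ and $h=(\varepsilon/c_0)^{1/s}$. Since $s<d/4$, we have $m\to0$. Change only the link of $P_0$, to $\log(1+\varepsilon\sigma)$. Every resulting distribution belongs to $\mathcal P$ and has the same $\beta_0$.

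Let $P_\varepsilon$ be the law of one observation after averaging over the field. Apply Lemma 4 with $\eta=0$, taking $p_0$ to be the density under $P_\varepsilon$. The squared Hellinger distance between the mixture and $P_\varepsilon^n$ is at most $KD^2m\to0$.

With $A=A_0(\tilde T,Z)$,
$$\frac{dP_\varepsilon}{dP_0}=E_\sigma\{(1+\varepsilon\sigma)^\delta e^{-\varepsilon\sigma A}\}=1+\frac{\varepsilon^2}2\Big(\frac{A^2}2-\delta A\Big)+O(\varepsilon^4).$$
Here $A^2/2-\delta A=-\int te^{Z_1}dM(t)$. The covariance $\kappa_0$ of this variable with $\phi$ is a positive multiple of
$$-E\big\{\delta\,\tilde T\operatorname{cov}(Z_1,e^{Z_1}\mid\tilde T,\delta=1)\big\}<0.$$

Suppose an estimator is efficient at $P_0$. By Le Cam's third lemma, its error multiplied by $n^{1/2}$ converges under $P_\varepsilon^n$ to $N(D\kappa_0/2,\,E\phi^2)$. The same limit holds under the mixture, all of whose members lie in $\mathcal P$. As $D$ is arbitrary, the error is not $O_p(n^{-1/2})$ uniformly over $\mathcal P$. ∎
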